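# De-anonymization of Social Networks with Communities of Any Size: A Formula for the Optimal Error Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an adversary knows the community of every user in an anonymized network and in a correlated auxiliary network. The best attack then minimizes a weighted count of edge disagreements. Fu, Fu, Hu, Xu and Wang gave a sufficient condition for this attack to succeed in the stochastic block model. Later work found sharp thresholds, mainly for homogeneous or balanced networks.

We compute the error probability itself. Let $\Lambda$ be the expected number of two-user swaps that the attack prefers to the truth. If the edge probabilities are at most $1/100$ and an explicit parameter $\lambda$ is small, the optimal error probability is $(1+O(\lambda^{1/7}))(1-e^{-\Lambda})$. The implied constant is absolute. It does not depend on the number of users, the number or sizes of the communities, the ratios of the edge probabilities, or the sampling probabilities. We deduce the recovery threshold for arbitrary community structures, the limiting success probability when there are many communities, and the optimal number of misidentified users when the communities are small.

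## 1 Introduction

Removing names from a social network does not protect its users if its edges can be aligned with those of a public network [2, 3]. Community labels help such an attack, because they restrict each user to a list of candidates.

Fu et al. [1] studied this attack in a stochastic block model with $n$ users, affinities between $\alpha$ and $\beta$, and sampling probabilities $s_1,s_2$. Their Theorem 4.1 assumes that $\beta\to0$, that $s_1,s_2$ do not tend to 1, and that $\log\alpha/\log\beta\le\gamma$. It states that the Maximum A Posteriori (MAP) estimate is correct with high probability when
$$\frac{\alpha(1-\beta)^2s_1^2s_2^2\log(1/\alpha)}{s_1+s_2}=\Omega\Big(\frac{\gamma\log^2n}{n}\Big)+\omega\Big(\frac1n\Big).\tag{1}$$

This theorem and its successors leave three gaps. First, conditions on the smallest affinity or degree ignore the lengths of the candidate lists. Second, the known sharp thresholds do not cover general partitions, in which pairs may coexist with communities of linear size. Third, a threshold does not say how likely the attack is to fail on a given instance. We therefore ask: **what is the error probability of the best attack, for an arbitrary community structure?**

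**Error probability.** Theorem 4.1 gives this probability with a small *relative* error, uniformly over finite instances. One formula covers the critical window and the range where failure is exponentially unlikely. Its hypothesis is, roughly, that each user's expected number of edges common to both networks exceeds the logarithm of that user's community size by a large constant.

**Threshold.** Corollary 4.1 removes that hypothesis and locates the threshold for every partition. For $\beta=O(1/\log^2n)$ its condition is necessary and sufficient. With communities of size $m$, the critical number of common edges per user is $\frac12\log(nm)$ to first order. Thus narrowing every user down to two candidates only halves the threshold.

**Accuracy.** For small communities, Corollary 4.3 gives the optimal expected number of misidentified users, including far below the threshold for exact recovery.

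Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the results and Section 5 concludes. Appendix A proves the main theorem.

## 2 Related Works

Pedarsani and Grossglauser [3] introduced the sampling model with an Erdős–Rényi parent graph $G(n,p)$. Cullina and Kiyavash [5, 6] located its threshold at $nps_1s_2=\log n\pm\omega(1)$, under sparsity conditions that hold when $p=O(1/\log^3n)$. Wu, Xu and Yu [7] found the threshold up to a factor $1\pm\epsilon$ at all densities when $s_1=s_2$, and identified transpositions as the bottleneck.

For block models with known labels, the MAP cost function appears in Onaran, Garg and Erkip [4] and in Cullina et al. [8]. The latter prove bounds within a factor of two for a fixed number of equal communities, and also consider growing numbers. Singhal et al. [9] study attacks with polynomially many communities.

Without labels, Rácz and Sridhar [10] found the first-order threshold for two balanced communities. Yang and Chung [11] extended it to a growing number of balanced communities. For inhomogeneous graphs with $\beta\le n^{-1/2-\Omega(1)}$, Rácz and Sridhar [12] showed that $(1+\epsilon)\log n$ expected common edges at every vertex suffice, and asked for converses adapted to the heterogeneity. Other work treats several graphs [13], seeded block models [14] and partial alignment of inhomogeneous graphs [15].

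Our proof borrows four ideas. Factoring over orbits of vertex pairs, and bounding long orbits by those of length two, comes from [6]. Controlling the number of common edges before a union bound comes from [6, 7]. The Poisson step is a form of the Chen–Stein method [16]. The sum over trees follows the criterion of Kotecký and Preiss [17]. The main new step reduces every failure to a set of communities connected by observed edges, which removes the number of communities from the union bound.

## 3 Models and Definitions

### 3.1 Network Models

The $n$ users are partitioned into communities $C_1,\dots,C_\kappa$ of sizes $n_1,\dots,n_\kappa$. In the underlying network, a pair between $C_a$ and $C_b$ is an edge with probability $p_{ab}>0$, independently of other pairs. The published network $G_1$ and the auxiliary network $G_2$ retain each edge independently, with probabilities $s_1,s_2\in(0,1)$. Their adjacency matrices are $A$ and $B$. **Throughout, $\beta=\max p_{ab}\le1/100$.**

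For a pair of affinity $p$, the two edge indicators have the joint law
$$P_{11}=ps_1s_2,\quad P_{10}=ps_1(1-s_2),\quad P_{01}=p(1-s_1)s_2,\quad P_{00}=1-p+p(1-s_1)(1-s_2).$$
Quantities derived from this law carry the subscript $ab$, or the name $e$ of the pair, when needed.

### 3.2 Social Network De-anonymization

Let $\Pi$ be the set of permutations that preserve every community. The vertices of $G_2$ are relabeled by a uniformly random $\pi_0\in\Pi$.

**Definition 3.1 (Bilateral de-anonymization).** The adversary sees both networks, the communities and the parameters, and outputs a mapping. The smallest achievable probability that the output differs from $\pi_0$ is denoted by $P_{\rm err}$.

Communities of size one are allowed and act as seeds. They count in the degrees $D_a(t)$ and $d_a$ defined below. All other sums and maxima run over communities with $n_a\ge2$, and we assume there is at least one. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

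## 4 Analytical Aspect of Bilateral De-anonymization

### 4.1 MAP-based Cost Function

As in [1, 4], the posterior probability of $\pi$ is proportional to $e^{-\Delta_\pi/2}$, where
$$\Delta_\pi=\sum_e w_e\,|A_e-B_{\pi e}|,\qquad w=\log\frac{P_{00}P_{11}}{P_{01}P_{10}}.$$
Hence minimizing $\Delta_\pi$ attains $P_{\rm err}$, however ties are broken.

For real $t$, define
$$\rho(t)=P_{00}P_{11}\big|1-e^{-w(1/2+it)}\big|^2,\qquad h(t)=-\tfrac12\log(1-2\rho(t)),\qquad D_a(t)=\sum_b n_bh_{ab}(t).$$
An omitted argument means $t=0$. Since $e^{-w}\le p$ and $P_{00}\ge1-p$, uniformly in $t$ we have
$$0.8P_{11}\le h\le h(t)\le2P_{11},\qquad h(t)=(1+O(\sqrt\beta))P_{11}.\tag{2}$$
Thus $D_a$ is a corrected form of $d_a=s_1s_2\sum_bn_bp_{ab}$, which is essentially the expected number of common edges at a user of $C_a$.

A *swap* exchanges two users of one community. Let $\varepsilon_a$ be the probability that applying a given swap in $C_a$ to $\pi_0$ lowers the cost, with ties counted as one half. Let $\mu$ be the Cauchy law of scale $1/2$. Appendix A shows that
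$$\varepsilon_a=\frac12\int e^{4h_{aa}(t)-2D_a(t)}\,\mu(dt),\qquad \frac{e^{-2D_a}}{\sqrt{1+D_a}}\lesssim\varepsilon_a\lesssim e^{-2D_a}.\tag{3}$$
The results are stated in terms of
$$\lambda_a=n_ae^{-D_a},\qquad\lambda=\max_a\lambda_a,\qquad\Lambda_a=\binom{n_a}{2}\varepsilon_a,\qquad\Lambda=\sum_a\Lambda_a .$$

### 4.2 Validity of the Cost Function

**Theorem 4.1.** *There are absolute constants $\lambda_0,K>0$ such that every instance with $\lambda\le\lambda_0$ satisfies*
$$\big|P_{\rm err}-(1-e^{-\Lambda})\big|\le K\lambda^{1/7}\,(1-e^{-\Lambda}).$$

*Proof outline.* The number of swaps preferred to $\pi_0$ is nearly Poisson with mean $\Lambda$, which gives the lower bound. For the upper bound, we split a competing mapping into components whose cost changes add. Connecting two communities within a component requires a coincidence of edges, and the probabilities of these coincidences are controlled by the degrees $D_a$. A sum over spanning trees then shows that all components other than swaps contribute $O(\lambda^{1/6}\Lambda)$. Appendix A gives the full proof.

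**Remark.** (i) *Applicability.* The theorem has no condition on $\alpha$, $\gamma$, $\kappa$ or the balance of the communities. Only the largest $\lambda_a$ must be small, so $\Lambda$ can take any positive value. When $\lambda$ and $\Lambda$ both vanish, $P_{\rm err}\sim\Lambda$. This identifies the optimal error exponent and its prefactor.

(ii) *The density bound.* The value $1/100$ is not optimized, but some bound is needed. Take $\kappa=1$, $p=1/2$, $s_1=0.99$ and $s_2=5.5\log n/n$. Then $D_1>1.1\log n$ for large $n$, so $\lambda,\Lambda\to0$. However, the mutual information of one aligned pair is $I<0.324s_2$, so $\binom n2I<0.9\log n!$. Fano's inequality then keeps $P_{\rm err}$ away from zero.

The first corollary makes no assumption on $\lambda$.

**Corollary 4.1 (Threshold).** *Let $\Psi=\sum_a\Lambda_a/(1+\lambda_a)$. Every instance satisfies*
$$\min(1,\Psi)\lesssim P_{\rm err}\lesssim\sum_a\lambda_a^2 .$$
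*Along any sequence of instances with $n\to\infty$:*

1. *$P_{\rm err}\to0$ if $\sum_a n_a^2e^{-2D_a}\to0$.*
2. *$P_{\rm err}\to0$ only if $\sum_an_a^2e^{-2D_a}/(1+D_a)\to0$. If this sum tends to infinity, then $P_{\rm err}\to1$.*
3. *If $\beta\log^2n$ is bounded, then $P_{\rm err}\to0$ if and only if $\sum_an_a^2e^{-2d_a}\to0$.*

*Proof.* The upper bound is trivial if $\lambda>\lambda_0$. Otherwise it follows from Theorem 4.1 and (3). This proves part 1.

For the lower bound we help the adversary in two ways. First, put $m_a=\min(n_a,\lceil2e^{D_a}\rceil)$, split $C_a$ into parts with sizes in $[m_a,2m_a)$, and reveal the image of each part. Second, fix $T\ge1$ and add seeds of affinity $1/100$ until every $D_a$ has grown by an amount in $[T,T+1]$.

The new instance has $\lambda\le6e^{-T}$. It retains $\gtrsim n_a^2/(1+\lambda_a)$ swaps of $C_a$. By (2) and (3), each $\varepsilon_a$ shrinks by a factor of at most $e^{O(T)}$. Lemma A.2 therefore gives
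$$P_{\rm err}\ge(1-O(e^{-T}))(1-e^{-c_T\Psi})$$
for all large $T$, with $c_T>0$ depending only on $T$. This proves the lower bound. It also shows that $P_{\rm err}\to1$ when $\Psi\to\infty$.

Let $\Xi$ be the sum in part 2. Separating the terms with $\lambda_a\le1$ from the others and using (3) gives $\Psi\gtrsim\min(\Xi,\sqrt\Xi)$. Part 2 follows.

In part 3, communities with $d_a>3\log n$ contribute $o(1)$ to all the sums. For the others, $|D_a(t)-d_a|$ is uniformly bounded by (2). So $\Lambda_a$, $\lambda_a^2$ and $n_a^2e^{-2d_a}$ have bounded ratios, and the two bounds on $P_{\rm err}$ vanish together. ∎

Condition (1), with implied constant at least 1, forces $\alpha\ge1/n$ for large $n$ and then $n\alpha s_1s_2\ge2\log n$. Hence every $D_a\ge1.6\log n$, and part 1 recovers the theorem of [1].

**Corollary 4.2 (Critical window).** *Suppose there are $\kappa\to\infty$ communities of a common size $m\ge2$, and $\beta\log^2n\to0$. Fix $x\in\mathbb R$. If every $d_a$ equals $\frac12\log(n(m-1))+x$, the optimal success probability tends to $\exp(-e^{-2x}/4)$.*

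*Proof.* By (2), $D_a(t)=d_a+o(1)$ uniformly. Then (3) gives $\Lambda\to e^{-2x}/4$, while $\lambda^2\le(2+o(1))e^{-2x}/\kappa\to0$. Apply Theorem 4.1. ∎

**Corollary 4.3 (Accuracy).** *Suppose $\lambda\le\lambda_0$. Every estimator misidentifies a given user of $C_a$ with probability at least $(1-O(\lambda))(n_a-1)\varepsilon_a$. If also $n_a\le e^{D_a/10}$ for all $a$, the MAP estimate with the tie-breaking of Appendix A misidentifies $(2+O(\lambda^{1/6}))\Lambda$ users in expectation. This is optimal up to the stated error, whatever the value of $\Lambda$.*

The proof is in Appendix B. For communities of bounded size, this corollary applies already at large constant degree.

## 5 Conclusion

When $\lambda$ is small, the error probability of bilateral de-anonymization is determined by the single computable number $\Lambda$, whatever the community structure. The results have three limits. When $\lambda$ is not small and $\beta\log^2n$ is unbounded, parts 1 and 2 of Corollary 4.1 differ by an additive $\frac12\log(1+D_a)$ in the degrees. The upper bounds need labels in both networks. Finally, we do not give an efficient algorithm that attains them.

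## Appendix A: Proof of Theorem 4.1

The estimators below commute with relabeling $G_2$, so we take $\pi_0=\mathrm{id}$. Each likelihood $L_\pi=\prod_eP_e(A_e,B_{\pi e})$ is a probability mass function of $(A,B)$. Put
$$X_\pi=\log\frac{L_\pi}{L_{\rm id}}=\sum_ew_eA_e(B_{\pi e}-B_e).$$
The same identity holds with the product and the sum restricted to any $\pi$-invariant set of pairs.

To break ties, draw independent standard normal variables $\xi_{uv}$. The *score* of $\pi$ is $\big(X_\pi,\sum_u(\xi_{u,\pi u}-\xi_{uu})\big)$, ordered lexicographically. We say that $\pi$ *wins* if its score is positive. Then $P_{\rm err}$ is the probability that some mapping wins, and a swap in $C_a$ wins with probability $\varepsilon_a$.

### 1. Exponential moments

The characteristic function of $\mu$ is $e^{-|x|/2}$, so
$$\min(1,e^x)=\int e^{(1/2+it)x}\,\mu(dt).\tag{4}$$

**Lemma A.1.** *Let $\mathcal O$ be an orbit of $\pi$ on pairs, of length $\ell\ge2$. Let $X$ be its contribution to $X_\pi$, and let $M=\sum_{e\in\mathcal O}A_e(B_e+B_{\pi e})$. For all real $t$,*

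*(a) $0\le\mathbb E\,e^{(1/2+it)X}\le e^{-\ell h(t)}$, with equality on the right if $\ell=2$;*

*(b) $0\le\mathbb E\big[e^{(1/2+it)X}\,2^{M-1.9\ell P_{11}}\big]\le e^{-\ell(h+h(t))}$.*

*Proof.* For $\theta\in\{1,2\}$, let $R$ be the $2\times2$ matrix with entries $P_{xy}^{1/2+it}\theta^{xy}$. With indices modulo $\ell$,
$$\mathbb E\big[e^{(1/2+it)X}\theta^M\big]=\sum_{x,y\in\{0,1\}^\ell}\ \prod_j\overline{R_{x_jy_j}}\,R_{x_jy_{j+1}}=\operatorname{tr}(RR^*)^\ell .$$
The matrix $RR^*$ is positive semidefinite with trace $Z=1+(\theta^2-1)P_{11}$. Write its determinant as $Z^2\rho'$. With $q=e^{-w/2}\le0.1$,
$$Z^2\rho'=P_{00}P_{11}(\theta^2+q^2-2\theta q\cos wt).$$
Moreover,
$$0\le\operatorname{tr}(RR^*)^\ell\le\big(\operatorname{tr}(RR^*)^2\big)^{\ell/2}=Z^\ell(1-2\rho')^{\ell/2}.$$
Taking $\theta=1$ gives (a).

For $\theta=2$ we have
$$Z^2\rho'-\rho-\rho(t)=P_{00}P_{11}(2-q^2+2q-2q\cos wt)\ge1.97P_{11}.$$
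Also $Z^2\rho'\le4.41P_{11}$ and $1-Z^{-2}\le6P_{11}\le0.06$. Hence $\rho'\ge\rho+\rho(t)+1.7P_{11}$.

The function $f(x)=-\frac12\log(1-2x)$ is increasing and superadditive, and $f(x)\ge x$. So $f(\rho')\ge h+h(t)+1.7P_{11}$. Part (b) follows because $\log Z\le3P_{11}$ and $1.7+1.9\log2>3$. ∎

For a swap $\tau$, relabeling $B$ by $\tau$ exchanges $L_{\rm id}$ and $L_\tau$. Therefore
$$\mathbb E\min(1,e^{X_\tau})=\Pr(X_\tau\ge0)+\Pr(X_\tau>0)=2\varepsilon_a.$$
The moved pairs form one orbit of length two for each other vertex. So (4) and Lemma A.1(a) give the identity in (3), and the upper bound there follows from (2). Since $w^2e^{-w/2}$ is bounded, $h(t)-h\lesssim ht^2$. Integrating over $|t|\le(1+D_a)^{-1/2}$ gives the lower bound.

If two swaps $\tau,\tau'$ in $C_a$ share exactly one vertex, then $\tau\tau'$ is a 3-cycle. The same relabeling gives
$$\mathbb E\min(e^{X_\tau},e^{X_{\tau'}})=\sum_{A,B}\min(L_\tau,L_{\tau'})=\mathbb E\min(1,e^{X_{\tau\tau'}})\lesssim\int e^{-3D_a(t)}\mu(dt)\lesssim e^{-D_a}\varepsilon_a.\tag{5}$$

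### 2. The number of winning swaps

**Lemma A.2.** *Let $N$ be the number of winning swaps. In every instance,*
$$|\Pr(N=0)-e^{-\Lambda}|\lesssim\lambda(1-e^{-\Lambda}).$$
*In particular, $P_{\rm err}\ge(1-O(\lambda))(1-e^{-\Lambda})$.*

*Proof.* Let $E_\tau$ be the event that $\tau$ wins. Let $N_\tau$ count the winning swaps after the two vertices of $\tau$ are deleted from both graphs. Then $N_\tau$ is independent of $E_\tau$.

For $x\in[0,1]$, put $\phi(x)=\mathbb Ex^N$. Since $\phi'(x)=\sum_\tau\mathbb E[1_{E_\tau}x^{N-1}]$,
$$|\phi'(x)-\Lambda \phi(x)|\le\sum_\tau\Big(\Pr(E_\tau,\,N-1\ne N_\tau)+\Pr(E_\tau)\Pr(N\ne N_\tau)\Big).\tag{6}$$
A discrepancy comes either from a winning swap that meets $\tau$, or from a disjoint swap whose status changes upon deletion. By (3) and (5), the first kind contributes $\lesssim n_ae^{-D_a}\varepsilon_a$ for each $\tau$ in $C_a$. Its total is $\lesssim\lambda\Lambda$.

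Now let $\tau$ in $C_a$ and $\tau'$ in $C_b$ be disjoint. Write $X_\tau=Y+U$ and $X_{\tau'}=Y'+U'$, where $U,U'$ come from the four pairs joining the two swaps. The variables $Y$, $Y'$ and $(U,U')$ are independent. By (4) and Lemma A.1(a), for every real $y$,
$$\Pr(Y+y\ge0)\lesssim e^{y/2}\varepsilon_a,\qquad\Pr(Y'+y\ge0)\lesssim e^{y/2}\varepsilon_b.$$

Let $F=\{U=U'=0\}$. Any two pairs $e,e'$ in one block, equal or not, satisfy $\Pr(A_eB_{e'}=1)\le P_{11}$. Hence $\Pr(F^c)\lesssim h_{ab}$. Each of $e^{U/2}$, $e^{U'/2}$ and $e^{(U+U')/2}$ has mean at most 1, by Cauchy–Schwarz, and equals 1 on $F$. So each has integral at most $\Pr(F^c)$ over $F^c$.

The event $E'$ that $\tau'$ changes status implies both $F^c$ and $Y'+\max(U',0)\ge0$. Conditioning on $(U,U')$ gives
$$\Pr(E')\lesssim\varepsilon_bh_{ab},\qquad \Pr(E_\tau\cap E')\lesssim\varepsilon_a\varepsilon_b\,\mathbb E\big[e^{U/2}(1+e^{U'/2})1_{F^c}\big]\lesssim\varepsilon_a\varepsilon_bh_{ab}.$$
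Since $\Lambda_b\lesssim\lambda n_be^{-D_b}$, the second kind contributes at most a constant times
$$\sum_{a,b}\Lambda_a\Lambda_bh_{ab}\le2\sum_a\Lambda_a\sum_{b:\,D_b\ge D_a}\Lambda_bh_{ab}\lesssim\lambda\sum_a\Lambda_aD_ae^{-D_a}\lesssim\lambda\Lambda .$$
Thus (6) is $O(\lambda\Lambda)$. Integrating $(e^{-\Lambda x}\phi(x))'$ over $[0,1]$ proves the lemma. ∎

### 3. Reduction to connected mappings

From now on $\lambda\le\lambda_0$, with $\lambda_0$ sufficiently small. Every $D_a$ is at least $\log(2/\lambda)$, so it exceeds any absolute constant that we need.

Call $C_a$ *large* if $n_a>e^{D_a/10}$, and *small* otherwise. A vertex set $H$ is *heavy* if it meets only large communities and contains at least $n_a/D_a^2$ vertices of each $C_a$ that it meets. The empty set is allowed. Put
$$M_H(\pi)=\sum_{e\cap H\ne\emptyset}A_eB_{\pi e},\qquad m_H=\mathbb EM_H(\mathrm{id}).$$
Call $\pi$ *typical* if $M_H(\pi)\ge0.95m_H$ for every heavy $H$. The adversary can check this property.

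**Lemma A.3.** *If $\Lambda\le\log(1/\lambda)$, the identity is typical with probability $1-O(\lambda\Lambda)$.*

*Proof.* By (2), $m_H\ge\frac15\sum_a|H\cap C_a|D_a$. By Chernoff's bound, the condition for $H$ fails with probability at most $e^{-m_H/800}$. For $k\ge n_a/D_a^2$ we have $\binom{n_a}k\le(eD_a^2)^k$. So the failure probability is at most
$$\prod_{a\text{ large}}\Big(1+\sum_{k\ge n_a/D_a^2}\big(eD_a^2e^{-D_a/4000}\big)^k\Big)-1\le\prod_a(1+e^{-4D_a})-1.$$
By (3), $\sum_ae^{-4D_a}\lesssim\lambda\Lambda$. Since $\lambda\Lambda\le1$, the claim follows. ∎

For a mapping $\pi$, let $S=S(\pi)$ be its set of moved vertices. Put $S_a=S\cap C_a$ and $k_a=|S_a|$. The *support* of $\pi$ is the set of communities with $k_a>0$, and each of them has $k_a\ge2$. Let $\pi_a$ act as $\pi$ on $C_a$ and as the identity elsewhere. Let $H(\pi)$ be the union of those $S_a$ that are heavy.

Two distinct communities $a,b$ of the support are *linked* if $A_eB_{\sigma e}=1$ for some pair $e$ between $S_a$ and $S_b$ and some $\sigma\in\{\mathrm{id},\pi_a,\pi_b,\pi\}$. Restricting $\pi$ to the connected components of this link graph gives the *components* of $\pi$.

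A pair joining moved vertices of two different components contributes zero to $X_\pi$, and zero to $X_{\pi'}$ for every component $\pi'$. Every other pair meets the moved vertices of at most one component. Hence **the score of $\pi$ is the sum of the scores of its components**. For the same reason, $M_H(\pi')=M_H(\pi)$ when $\pi'$ is a component and $H=H(\pi')$.

With $H=H(\pi)$, define
$$Q_\pi=\Pr\big(X_\pi\ge0,\ \min(M_H(\mathrm{id}),M_H(\pi))\ge0.95m_H,\ \text{the link graph of }\pi\text{ is connected}\big).$$

Consider the estimator that returns the typical mapping of highest score. It errs only if the identity is atypical or some typical mapping wins. In the second case, a component of that mapping also wins. No estimator has error probability below $P_{\rm err}$, so
$$P_{\rm err}\le\Pr(N\ge1)+\Pr(\mathrm{id}\text{ is atypical})+\sum_{|S(\pi)|\ge3}Q_\pi.\tag{7}$$

**Lemma A.4.** *If $\Lambda\le\log(1/\lambda)$, or if no community is large, then*
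$$\sum_{|S(\pi)|\ge3}|S(\pi)|\,Q_\pi\lesssim\lambda^{1/6}\Lambda.$$

Steps 4 and 5 prove this lemma.

### 4. The bound for one mapping

Fix $\pi$ and $H=H(\pi)$. Put $g_{ab}=k_ak_bh_{ab}$. For each pair $e$ moved by $\pi$, put
$$\eta_e(t)=h_e(t)+h_e1\{e\cap H\ne\emptyset\}.$$
We first show that
$$Q_\pi\le e^{O(|S|)}\Big(\sum_{\mathcal T}\prod_{ab\in\mathcal T}g_{ab}\Big)\int\exp\Big(-\sum_{e\text{ moved}}\eta_e(t)\Big)\mu(dt),\tag{8}$$
where $\mathcal T$ runs over the spanning trees of the support. For a single community the tree sum equals 1.

Take a union bound over $\mathcal T$. Require a link only on those tree edges that have $g_{ab}\le1$. The indicator of the first two conditions in $Q_\pi$ is at most
$$\min(1,e^{X_\pi})\,2^{M_H(\mathrm{id})+M_H(\pi)-1.9m_H}.$$
Apply (4). For fixed $t$, the expectation factors over the sets $S_a\times S_b$ where a link is required, and over the remaining orbits. The factors are of three kinds.

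- **An orbit of moved pairs.** Either all its pairs meet $H$ or none does. By Lemma A.1, it contributes at most $\exp(-\sum\eta_e(t))$.
- **A fixed pair.** It contributes 1 unless it meets $H$. In that case it is a 2-cycle of $\pi$ and contributes $O(1)$. There are at most $|S|/2$ such pairs.
- **A set $S_a\times S_b$ with a required link.** All its pairs are moved. Let $W$ be its integrand at $t=0$, without the link indicator. The factor has modulus at most $\mathbb E[W1_{\rm link}]$. Lemma A.1 gives $\mathbb EW\le1$. Without a link we have $W\ge1-O(g_{ab})$, and $\Pr({\rm link})\le4k_ak_bP_{11}\lesssim g_{ab}$. Hence $\mathbb E[W1_{\rm link}]\lesssim g_{ab}$. On this set $\sum\eta_e(t)\lesssim g_{ab}\le1$, so the factor is also $\lesssim g_{ab}\exp(-\sum\eta_e(t))$.

On the other tree edges we use $1\le g_{ab}$. This proves (8).

Choose as *root* a community $r$ of the support with the smallest $D_r$, and mark two vertices of $S_r$. All but $O(1)$ of the pairs at these two vertices are moved. Since $h_e(t)\ge h_e$ for every pair,
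$$\sum\eta_e(t)\ge\sum\eta_e(0)+2(D_r(t)-D_r)-O(1).$$
By (3), the integral in (8) is therefore
$$\lesssim\varepsilon_r\exp\Big(2D_r-\sum\eta_e(0)\Big).\tag{9}$$

Next we distribute $\sum\eta_e(0)$ among the moved vertices. Call a moved vertex *heavy* if it lies in $H$, *small* if its community is small, and *light* otherwise. A moved pair $e$ is shared as follows.

- If $e$ meets $H$ or has only one moved endpoint, each moved endpoint receives $h_e$.
- If both endpoints are light, the one whose community has the larger degree $D_a$ receives $h_e$. Ties are broken arbitrarily.
- If one endpoint is light and the other small, the light one receives $h_e$.
- If both are small, they split $h_e$ equally, unless exactly one is marked. In that case the marked one receives $h_e$.

A heavy vertex of $C_a$ receives $D_a-O(1)$. So does a light vertex, because its additional loss is at most
$$\sum_{b:\,D_b\ge D_a}\frac{n_b}{D_b^2}\,h_{ab}\le\frac1{D_a}.$$
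The same bound applies to a marked small vertex, since $D_r$ is minimal in the support. Any other small vertex of $C_a$ receives at least $\frac12D_a(1-\max_bD_b^{-2})-O(1)\ge D_a/3$.

At most $\prod_an_a^{k_a}$ mappings have a given profile $(k_a)$. For a sufficiently large absolute constant $K_1$, put
$$z_a=K_1\lambda_a\ \text{ if }C_a\text{ is large},\qquad z_a=e^{-D_a/5}\ \text{ if }C_a\text{ is small}.$$
Since $\frac13-\frac1{10}>\frac15$, these weights absorb the factor $|S|e^{O(|S|)}$. Also $n_r^2\varepsilon_r\lesssim\Lambda_r$. Combining (8) and (9) gives
$$\sum_{\pi\text{ with profile }(k_a)}|S|\,Q_\pi\lesssim\Lambda_r\,z_r^{k_r-2}\prod_{a\ne r}z_a^{k_a}\sum_{\mathcal T}\prod_{ab\in\mathcal T}k_ak_bh_{ab}.\tag{10}$$

### 5. Convergence of the sum over trees

Put $y_a=1$ for large communities and $y_a=D_a/10$ for small ones. In both cases there is an absolute constant $K_2$ with
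$$\sum_{l\ge2}l\,(z_be^{y_b})^l\le K_2\,n_be^{-D_b/5}.$$
We claim that
$$J_a:=K_2\sum_bn_bh_{ab}e^{-D_b/5}\le y_a.\tag{11}$$
For small $C_a$ this holds because $J_a\le K_2\lambda^{1/5}D_a$.

If $C_a$ is large, the hypothesis of the lemma gives $\Lambda\le\log(1/\lambda)\le D_a$. Put $d=10\log D_a$. The terms with $D_b>d$ total $O(1/D_a)$. For the remaining terms,
$$h_{ab}\le\frac{D_b}{n_a}\le d\,e^{-D_a/10},\qquad\sum_{b:\,D_b\le d}n_b\lesssim\Lambda e^{2d}\sqrt{1+d},$$
where the second bound follows from (3). These terms total $O(D_a^{22}e^{-D_a/10})$. This proves (11).

Now consider rooted trees whose nodes are labeled by pairs $(b,l)$ with $l\ge2$, and in which siblings have distinct communities. A child $(b,l)$ of a node $(a,k)$ carries the weight $kl\,h_{ab}z_b^l$. The weight of a tree is the product of these weights. Let $F_j(a,k)$ be the total weight of the trees of depth at most $j$ rooted at $(a,k)$. Then $F_0=1$, and induction using (11) gives
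$$F_j(a,k)=\prod_b\Big(1+\sum_{l\ge2}kl\,h_{ab}z_b^lF_{j-1}(b,l)\Big)\le e^{kJ_a}\le e^{ky_a}.$$

In (10), every child $b$ of the root has $D_b\ge D_r$. At the root we may therefore replace $J_r$ by $\omega_r=K_2D_re^{-D_r/5}\lesssim\lambda^{1/6}$. A mapping with $|S|\ge3$ has $k_r\ge3$, or else its root has a child. Since $z_r\lesssim\lambda^{1/5}$, summing (10) yields
$$\sum_{|S|\ge3}|S|\,Q_\pi\lesssim\sum_r\Lambda_r\Big(e^{2\omega_r}-1+\sum_{k\ge3}z_r^{k-2}e^{k\omega_r}\Big)\lesssim\lambda^{1/6}\Lambda.$$
This proves Lemma A.4. ∎

### 6. Completion of the proof

Lemma A.2 gives the lower bound in Theorem 4.1. If $\Lambda>\log(1/\lambda)$, then $1-e^{-\Lambda}\ge1-\lambda$, and the upper bound follows from $P_{\rm err}\le1$.

Otherwise, (7) and Lemmas A.2–A.4 give
$$P_{\rm err}\le(1+O(\lambda))(1-e^{-\Lambda})+O(\lambda^{1/6}\Lambda).$$
Finally, $\Lambda/(1-e^{-\Lambda})\le1+\Lambda\le1+\log(1/\lambda)$, and $\lambda^{1/6}(1+\log(1/\lambda))\lesssim\lambda^{1/7}$. ∎

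## Appendix B: Proof of Corollary 4.3

Fix $u\in C_a$, and let $x$ be any estimate of $\pi_0(u)$. We may assume that $x\in C_a$. Every mapping that does not send $u$ to $x$ can be written uniquely as $\pi\circ(uv)$, with $\pi(u)=x$ and $v\in C_a\setminus\{u\}$.

Put $Y=\sum_ve^{X_{(uv)}}$, with likelihood ratios taken relative to $\pi_0$. Summing posterior probabilities gives
$$\Pr(x\ne\pi_0(u))=\mathbb E\big[Y\,1\{x=\pi_0(u)\}\big].$$
Adding $\Pr(x\ne\pi_0(u))$ to both sides shows that $2\Pr(x\ne\pi_0(u))\ge\mathbb E\min(1,Y)$.

Nonnegative numbers satisfy $\max_vc_v\ge\sum_vc_v-\sum_{v<v'}\min(c_v,c_{v'})$. Apply this to $c_v=\min(1,e^{X_{(uv)}})$ and use (5):
$$\mathbb E\min(1,Y)\ge2(n_a-1)\varepsilon_a-O(n_a^2e^{-D_a}\varepsilon_a)\ge(2-O(\lambda))(n_a-1)\varepsilon_a.$$
This is the bound for one user. Summed over all users, it shows that every estimator makes at least $(2-O(\lambda))\Lambda$ mistakes in expectation.

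Now suppose that no community is large, so that $H(\pi)$ is always empty. Almost surely, every component of the MAP estimate wins, since otherwise removing it would raise the score. The expected number of mistakes is therefore at most
$$2\,\mathbb EN+\sum_{|S(\pi)|\ge3}|S(\pi)|\,Q_\pi=(2+O(\lambda^{1/6}))\Lambda,$$
by Lemma A.4. ∎
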